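# Measured Regrets: Reviewer Assignment with Instance-Wise Guarantees under Uncertain Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated reviewer assignment relies on affinity scores that are known only approximately. Cousins, Payan and Zick place the true scores near a convex uncertainty set, and bound the regret of their algorithm by the $\mathcal L_1$ diameter of that set. Their algorithm can incur nearly this much regret even when some assignment incurs almost none. We give a polynomial-time algorithm for arbitrary convex sets whose regret satisfies the diameter bound and is also within a factor $O(K)$ of the least possible. Here $K$ is the number of reviews, and the factor does not depend on the number of reviewers. With polynomially many oracle calls, this order is optimal. For truncated axis-aligned ellipsoids, and intersections of a fixed number of them, the factor falls to $2+\eta$ for randomized assignments and $3+\eta$ for deterministic ones. Our main tool also approximates minimax regret for linear programs in standard form, within a factor linear in the number of constraints.

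## 1 Introduction

Large conferences match reviewers to papers by maximizing a sum of estimated affinities. The estimates come from sparse bids and imperfect text models, so an assignment that looks best may be far from best.

Cousins, Payan and Zick [7] model this with an *uncertainty set* $\mathcal S$. With probability at least $1-\delta$, the true affinity matrix $S^*$ is within $\mathcal L_1$ distance $\gamma$ of $\mathcal S$. Their algorithm RRA maximizes worst-case welfare over fractional assignments and then rounds at random. Their main guarantee ("Maximin and Integrality Gaps in Welfare") says that, with probability at least $1-\delta$, the rounded assignment $A'$ satisfies

$$\mathrm W(A^*,S^*)-\mathbb E\,\mathrm W(A',S^*)\le\varepsilon+\frac{2\gamma+L}{n}.\tag{1}$$

Here $A^*$ is optimal for $S^*$, $n$ is the number of papers, and $L$ is the $\mathcal L_1$ diameter of $\mathcal S$.

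The diameter charges for all uncertainty, whether or not it makes the decision hard. Consider one paper and two reviewers. The first has affinity exactly $\eta$, and the second has any affinity in $[0,1]$. The maximin choice is the first reviewer, whose regret can be $1-\eta$. The regret of the second never exceeds $\eta$. We therefore ask for a guarantee relative to the least regret achievable on the given set.

### 1.1 Our Contributions

Let $K$ be the total number of reviews. Let $\widetilde{\mathrm{OPT}}$ and $\mathrm{OPT}$ be the least worst-case regret in total affinity of a randomized and of a deterministic assignment. Our algorithms replace the numerator $2\gamma+L$ in (1) by $\gamma$ plus the following terms.

| Uncertainty set | Randomized assignment | Deterministic assignment |
|---|---|---|
| Any convex set (Theorem 8) | $\min\{(\frac12+\frac1{4K})L,\ 15K\,\widetilde{\mathrm{OPT}}\}$ | $\min\{L,\ 31K\,\mathrm{OPT}\}$ |
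| A box intersected with $O(1)$ axis-aligned ellipsoids (Theorem 2) | $(2+\eta)\,\widetilde{\mathrm{OPT}}$ | $(3+\eta)\,\mathrm{OPT}$ |

The first row is our main theorem. The coefficient $\frac12$ cannot be lowered, and no algorithm with polynomially many oracle calls has ratio $o(K)$ (Theorem 3). The second row covers the truncated ellipsoids that [7] derives from tail bounds and uses in experiments.

The first row rests on a result for general linear programs (Theorem 5). For a polytope in standard form with $\rho$ equality constraints, minimax regret over any convex set is approximable within $2\rho+3$, however many variables there are.

We access $\mathcal S$ by optimizing arbitrary linear functions over it, whereas RRA only minimizes welfare. The sets constructed in [7] allow this, and Section 2 shows that the weaker access cannot give any finite ratio. Proofs appear in the appendix.

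### 1.2 Related Work

Lobo et al. [13] give faster methods for the fractional problem of [7] and extend it to group fairness. Their robust objective remains worst-case welfare.

The classical approximations for minimax regret need special sets. Optimizing at the center gives ratio 2 for boxes [9] and centrally symmetric sets [6]. The same argument at the centroid of a general convex set gives one plus the dimension, which is $nm+1$ for $m$ reviewers. For a finite list of scenarios, averaging gives a ratio equal to their number [1].

Mastin, Jaillet and Chin [14] solve the randomized problem exactly for boxes and finite lists. They also show that evaluating regret over a convex set is NP-hard, and evaluation stays hard for axis-aligned ellipsoids [4]. For deterministic assignments, ratios below $4/3$ are hard even for boxes under the Unique Games Conjecture [10]. We know of no earlier dimension-free ratio for arbitrary convex sets, and of no earlier constant ratio for truncated ellipsoids.

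We use several known tools:

- Lewis weights [12], computed by the contraction of Cohen and Peng [5];
- the ellipsoid method with an oracle that always cuts [8, 16];
- approximate Pareto sets for matchings [15, 17];
- parametric pruning [11] and enumeration of dual multipliers [2].

Our lower bound hides one point outside a known body, as in oracle lower bounds for radii [3].

## 2 Regret under Uncertain Affinities

There are $n$ papers and $m$ reviewers. Paper $p$ needs $k_p\ge1$ reviews, reviewer $r$ can write at most $u_r$ with $1\le u_r\le n$, and some pairs are forbidden by conflicts. Put $K=\sum_pk_p$.

Let $\mathcal A\subseteq\{0,1\}^{n\times m}$ be the nonempty set of feasible assignments. Its convex hull $\tilde{\mathcal A}$ is described by the same linear constraints. Each $X\in\tilde{\mathcal A}$ is the mean of an efficiently samplable distribution on $\mathcal A$. Welfare is $\mathrm W(X,S)=\langle X,S\rangle/n$.

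The set $\mathcal S\subseteq[0,1]^{n\times m}$ is nonempty, compact and convex, with support function $h(Z)=\max_{S\in\mathcal S}\langle Z,S\rangle$. Given rational $Z$ and $\eta>0$, an *oracle* returns in polynomial time a rational $S\in\mathcal S$ with $\langle Z,S\rangle\ge h(Z)-\eta$. Define

$$\ell_S(X)=\max_{A\in\mathcal A}\langle A-X,S\rangle,\qquad \mathrm{Reg}(X)=\max_{S\in\mathcal S}\ell_S(X).$$

Let $\widetilde{\mathrm{OPT}}\le\mathrm{OPT}$ be the minima of $\mathrm{Reg}$ over $\tilde{\mathcal A}$ and over $\mathcal A$. The function $\ell_S$ is affine and nonnegative on $\tilde{\mathcal A}$, and $\ell_S(X)=\ell_S(Y)+\langle Y-X,S\rangle$. Hence, for $X,Y\in\tilde{\mathcal A}$,

$$h(Y-X)\le\mathrm{Reg}(X)\le\mathrm{Reg}(Y)+h(Y-X).\tag{2}$$

The oracle must accept signed directions. To see this, take one paper and two reviewers, and let $\mathcal S$ be the segment from $0$ to either $(1,0)$ or $(0,1)$. An adversary that minimizes welfare may always answer $0$. Yet $\mathrm{OPT}=0$ in both cases, and it is attained by different reviewers.

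**Proposition 1 (Relating True and Worst-Case Regret).** *If $\mathcal S$ is a $(\delta,\gamma)$ uncertainty set, then with probability at least $1-\delta$ every $X\in\tilde{\mathcal A}$ satisfies*
$$\mathrm W(A^*,S^*)-\mathrm W(X,S^*)\le\frac{\mathrm{Reg}(X)+\gamma}{n}.$$

It therefore suffices to bound $\mathrm{Reg}$.

## 3 Constant Ratios for Ellipsoidal Uncertainty Models

Truncation destroys the symmetry behind the ratio 2 of [6, 9]. Suppose one reviewer has estimated affinity $1$, which may fall to $0$, while another certainly has affinity $1-\eta$. Optimizing the estimate gives regret $1-\eta$, although $\mathrm{OPT}\le\eta$.

We consider sets of the form
$$\mathcal S=\{S:\ \underline S\le S\le\bar S,\ \ q_1(S)\le1,\dots,q_g(S)\le1\},\qquad q_i(S)=\sum_{e}a_{i,e}(S_e-\mu_{i,e})^2.\tag{3}$$
Here $e$ ranges over paper-reviewer pairs, the data are rational, $a_{i,e}\ge0$, and the box lies in the unit hypercube. The centers $\mu_i$ may differ.

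We assume that we are given $\nu\in(0,1]$ and a point $S^\circ$ of the box with $q_i(S^\circ)\le1-\nu$ for all $i$. For a single ellipsoid centered in the box, take the center and $\nu=1$.

**Theorem 2 (Regret under Truncated Ellipsoidal Uncertainty).** *Fix $g$. For $\mathcal S$ as in (3), a randomized algorithm finds, with high probability, $\tilde A\in\tilde{\mathcal A}$ and $\hat A\in\mathcal A$ with*
$$\mathrm{Reg}(\tilde A)\le(2+\eta)\,\widetilde{\mathrm{OPT}}+\varepsilon,\qquad\mathrm{Reg}(\hat A)\le(3+\eta)\,\mathrm{OPT}+\varepsilon.$$
*Its running time is polynomial in the input length, $1/\eta$, $1/\nu$ and $\log(1/\varepsilon)$.*

Regret is a difference of two quantities that may both be large, so approximating each does not approximate regret. We instead control regret over a slightly shrunken copy of $\mathcal S$. Inequality (2) then transfers the bound to $\mathcal S$ itself.

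## 4 Robust Assignment by Probing

For arbitrary convex sets a constant ratio is impossible, so we begin with the lower bound.

**Theorem 3 (Oracle Hardness of Regret).** *Suppose there are no conflicts. Let $k=\max_pk_p$, assume $\beta=(m-K)/(\mathrm ekK)\ge2$, and let $b\ge1$ be an integer. Consider any algorithm, possibly randomized, that makes at most $\beta^b/4$ oracle calls. There is a convex set $\mathcal S$ with a polynomial-time oracle and $\mathrm{OPT}\le b+1$, and a fixed $S\in\mathcal S$, such that the output $X$ has $\mathbb E\,\ell_S(X)\ge K/2$.*

If $m\ge K^3$, then $\beta\ge m^{1/4}$ for large $m$. Polynomially many calls thus force a ratio of $\Omega(K)$. If $k$ is constant and $m$ is a large constant multiple of $n$, they force $\Omega(K/\log K)$.

### 4.1 The Algorithm

The core of the algorithm works for any nonempty bounded polytope with rational data,
$$\mathcal X=\{x\in\mathbb R^d:\ x\ge0,\ Bx=f,\ Cx\le\mathbf 1\},\qquad C\ge0.$$
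We define $h$, $\ell_S$ and $\mathrm{Reg}$ as before, for a compact convex $\mathcal S\subseteq[-1,1]^d$. Set
$$\alpha=2\operatorname{rank}B+4\max_{x\in\mathcal X}\mathbf 1^{\mathsf T}Cx+2.$$

Evaluating $\mathrm{Reg}(x)$ means comparing $x$ with exponentially many vertices. We compare it only with a few *probes*, which generate all feasible directions from $x$.

**Lemma 4 (Probes).** *Given a rational $x$ in the relative interior of $\mathcal X$, we can compute in polynomial time points $y_0,\dots,y_N\in\mathcal X$ and affine functions $w_0,\dots,w_N$, nonnegative on $\mathcal X$, such that*
$$y-x=\sum_jw_j(y)\,(y_j-x)\quad\text{for all }y\in\mathcal X,\qquad\text{and}\qquad\sum_jw_j(x)\le\alpha.$$

The total weight is bounded only at $x$, and it can be enormous elsewhere. But it is affine. This lets us find a halfspace through $x$, or containing it, on which $h(y-x)$ is at most about $\alpha\,\mathrm{Reg}(y)$. The ellipsoid method essentially covers $\mathcal X$ with polynomially many such halfspaces, and we average the corresponding points.

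**Theorem 5 (Dimension-Free Regret for Linear Programs).** *In time polynomial in the input length and $\log(1/\varepsilon)$, a deterministic algorithm finds $\bar x\in\mathcal X$ with*
$$h(y-\bar x)\le\alpha\,\mathrm{Reg}(y)+\varepsilon\qquad\text{for all }y\in\mathcal X.$$
*In particular, $\mathrm{Reg}(\bar x)\le(\alpha+1)\min_{\mathcal X}\mathrm{Reg}+\varepsilon$.*

For $\tilde{\mathcal A}$, the matrix $B$ holds the $n$ paper constraints. The rows of $C$ are $X_e\le1$ and $\sum_pX_{p,r}/u_r\le1$. Thus $\mathbf 1^{\mathsf T}CX\le2K$, and $\alpha+1\le2n+8K+3\le13K$.

Two further ingredients give the diameter bound and an integral solution. Let $J$ be the all-ones matrix.

**Lemma 6 (Centered Maximin).** *Let $\mathcal Y$ be $\mathcal A$ or $\tilde{\mathcal A}$. If $X\in\mathcal Y$ minimizes $h(J/2-X)$ over $\mathcal Y$ to within $\eta$, then $\mathrm{Reg}(X)\le L/2+\eta$.*

**Lemma 7 (Rounding by Pruning).** *Given $X\in\tilde{\mathcal A}$, we can find $A\in\mathcal A$ with $h(X-A)\le4K\,\mathrm{OPT}+\eta$, in time polynomial in the input length and $\log(1/\eta)$.*

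**Algorithm 1 (Robust Assignment by Probing).** Each step is performed to accuracy $\eta=\varepsilon/10$.

1. Let $X_1$ minimize $h(J/2-X)$ over $\tilde{\mathcal A}$.
2. Let $X_2$ be the point given by Theorem 5.
3. Let $\tilde A$ minimize $F(X)=\max\{h(X_2-X),\ 2K\,h(X_1-X)\}$ over $\tilde{\mathcal A}$.
4. Let $A_1\in\mathcal A$ be optimal for any one $S^\circ\in\mathcal S$. Obtain $A_2$ by applying Lemma 7 to $\tilde A$.
5. Let $\Delta_i$ be the oracle's estimate of $h(\tilde A-A_i)$. Set $\hat A=A_1$ if $\Delta_1\le4\Delta_2$, and $\hat A=A_2$ otherwise.

### 4.2 Regret Guarantees

**Theorem 8 (Instance-Wise Gaps in Welfare).** *Let $\mathcal S$ be a convex $(\delta,\gamma)$ uncertainty set with $\mathcal L_1$ diameter $L$. Algorithm 1 is deterministic and runs in time polynomial in the input length and $\log(1/\varepsilon)$. Its outputs satisfy $\mathrm{Reg}(\tilde A)\le\tilde R$ and $\mathrm{Reg}(\hat A)\le\hat R$, where*
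$$\tilde R=\min\Big\{\Big(\frac12+\frac1{4K}\Big)L,\ 15K\,\widetilde{\mathrm{OPT}}\Big\}+\varepsilon,\qquad\hat R=\min\{L,\ 31K\,\mathrm{OPT}\}+\varepsilon.$$
*Let $A'$ be any randomized rounding with mean $\tilde A$. With probability at least $1-\delta$, all of the following hold.*

1. *Deterministic regret: $\mathrm W(A^*,S^*)-\mathrm W(\hat A,S^*)\le(\hat R+\gamma)/n$.*
2. *Expected regret: $\mathrm W(A^*,S^*)-\mathbb E\,\mathrm W(A',S^*)\le(\tilde R+\gamma)/n$.*
3. *Probabilistic regret: $\mathrm W(A^*,S^*)-\mathrm W(A',S^*)\le(\tilde R+\gamma)/(n\delta')$, except with probability $\delta'$ over the rounding.*

Each item strengthens the corresponding item in [7]. The first item there concerns a near-optimal solution of an NP-hard problem, while $\hat A$ is computed efficiently.

Both terms of $\tilde R$ are essentially tight. Theorem 3 handles the second. For the first, let the row of one paper $p$ range over the probability simplex, and let all other affinities be zero. Take no conflicts and $u_r=n$. Then $L=2$, and every fractional assignment has regret at least $1-k_p/m$.

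## 5 Extensions

Step 3 works with any benchmark $X_1$. It returns a solution with ratio $15K$ that loses at most $(\mathrm{Reg}(X_1)+\eta)/(2K)$ against $X_1$ in every scenario. An organizer can thus start from the fractional output of RRA and keep its worst-case welfare up to this loss.

Theorem 5 applies beyond peer review. The occupancy measures of a discounted Markov decision process with $s$ states form a polytope with $s$ equality constraints. Minimax regret over a convex set of rewards [18] is therefore approximable within $2s+3$, for any number of actions.

## 6 Conclusion

The regret of an efficiently computed reviewer assignment can be bounded by the difficulty of the instance as well as by the diameter of the uncertainty set. The best ratio in terms of $K$ for general convex sets is $\Theta(K)$ in the oracle model, and it is constant for truncated axis-aligned ellipsoids. We have not optimized the constants or tested the algorithms. Whether the deterministic ratio in Theorem 2 can be lowered to $2+\eta$ is left open.

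## References

1. H. Aissi, C. Bazgan, D. Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: a survey. *Eur. J. Oper. Res.* 197, 2009.
2. D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Math. Program.* 98, 2003.
3. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 2001.
4. A. Chassein, M. Goerigk. Min-max regret problems with ellipsoidal uncertainty sets. arXiv:1606.01180.
5. M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.
6. E. Conde. On a constant factor approximation for minmax regret problems using a symmetry point scenario. *Eur. J. Oper. Res.* 219, 2012.
7. C. Cousins, J. Payan, Y. Zick. Into the unknown: assigning reviewers to papers with uncertain affinities. arXiv:2301.10816.
8. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
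9. A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inf. Process. Lett.* 97, 2006.
10. A. Kasperski, P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935.
11. J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46, 1990.
12. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
13. E. Lobo, J. Payan, C. Cousins, Y. Zick. Fair and welfare-efficient constrained multi-matchings under uncertainty. arXiv:2411.02654.
14. A. Mastin, P. Jaillet, S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.
15. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
16. C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM* 55, 2008.
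17. C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS 2000.
18. K. Regan, C. Boutilier. Regret-based reward elicitation for Markov decision processes. arXiv:1205.2619.

## A Missing Proofs

Appendix A.1 proves Proposition 1 and an averaging lemma used throughout. Appendix A.2 treats ellipsoids. Appendices A.3 to A.5 give the lower bound, the probing argument and the main theorem.

### A.1 True Regret and Averaging

**Proof of Proposition 1.** With probability at least $1-\delta$, some $S\in\mathcal S$ has $\|S-S^*\|_1\le\gamma$. The entries of $A^*-X$ lie in $[-1,1]$. Hence $\langle A^*-X,S^*\rangle\le\langle A^*-X,S\rangle+\gamma\le\mathrm{Reg}(X)+\gamma$. ∎

We use the following theorem [8, Theorem 6.4.1]. Suppose a polyhedron in $\mathbb R^d$ is defined by inequalities of encoding length at most $\varphi$. Given a separation oracle, one can find a point in it, or assert that it is empty, in oracle-polynomial time in $d$ and $\varphi$.

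**Lemma 9 (Averaging).** *Let $Q$ be a nonempty polytope given by rational inequalities. Suppose a polynomial-time procedure maps each rational $x\in Q$ to an affine function $\psi_x$ with $\psi_x(x)\ge0$ and coefficients of absolute value at most $2^\sigma$. In time polynomial in the input length, $\sigma$ and $\log(1/\eta)$, we can find $x_1,\dots,x_T\in Q$ and convex weights $\lambda_t$ such that $\sum_t\lambda_t\psi_{x_t}\ge-\eta$ on $Q$.*

*Proof.* Round the coefficients of $\psi_x$ to a fixed grid, obtaining $\psi'_x$ with $|\psi'_x-\psi_x|\le\eta/3$ on $Q$. Run the cited algorithm with the following answers. For $x\notin Q$, return a violated inequality of $Q$. For $x\in Q$, return the inequality $\psi'_x(y)\le-2\eta/3$, which $x$ violates.

All answers have polynomially bounded encoding length. Every prefix of the run is a valid run for the polyhedron defined by $Q$ and the answers given so far. So the run ends in polynomial time. We can reject any point it proposes, so it must assert emptiness, and the polyhedron defined by $Q$ and all the answers is empty.

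Thus $\max_t\psi'_{x_t}>-2\eta/3$ on $Q$. Linear programming duality gives weights with $\sum_t\lambda_t\psi'_{x_t}\ge-2\eta/3$ on $Q$. ∎

**Corollary 10 (Minimization from Minorants).** *Let $F$ be convex and let $G$ be any function on $Q$. Suppose that for each rational $x\in Q$ we can compute an affine $a_x\le G$, with coefficients bounded as above, such that $a_x(x)\ge F(x)-\eta$. Then we can find $\bar x\in Q$ with $F(\bar x)\le\inf_QG+2\eta$.*

*Proof.* Apply Lemma 9 to $\psi_x=a_x-a_x(x)$, and let $\bar x=\sum_t\lambda_tx_t$. For every $y\in Q$,
$$F(\bar x)\le\sum_t\lambda_ta_{x_t}(x_t)+\eta\le\sum_t\lambda_ta_{x_t}(y)+2\eta\le G(y)+2\eta.\qquad∎$$

Taking $F=G$ implements Steps 1 and 3 of Algorithm 1, since the oracle supplies the minorants.

### A.2 Truncated Ellipsoids

We use the following result of Papadimitriou and Yannakakis [17]. Consider a bipartite multigraph with a fixed number of nonnegative edge weightings, each to be minimized or maximized. In randomized time polynomial in the input length and $1/\theta$, one can list perfect matchings with the following property, with high probability: *for every perfect matching, some listed one is at least as good in every criterion, up to a factor $1+\theta$.*

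The method guesses the scale of each criterion, rounds the weights to small integers, and applies the exact matching algorithm of [15]. Parallel edges are removed by subdivision, and repetition makes the failure probability exponentially small.

**Proof of Theorem 2.** Assume $\eta\le1/2$. We rescale $\eta$ at the end. Write $\ell^\circ=\ell_{S^\circ}$ and $h^\circ(Z)=h(Z)-\langle Z,S^\circ\rangle\ge0$. Let $q_{i,e}$ be the term of $q_i$ for pair $e$. Define the convex function
$$F(X)=\max_{A\in\mathcal A}\big\{\ell^\circ(X)-\ell^\circ(A)+(1-\eta)h^\circ(A-X)\big\}.$$
This is the regret over $S^\circ+(1-\eta)(\mathcal S-S^\circ)$.

Put $\theta=\eta\nu/11$. Choose $\xi>0$ of polynomial encoding length so that $(nm+g)\xi\le\varepsilon/100$, and so that moving every entry by at most $\xi$ within the box changes each $q_i$ by at most $\theta$.

*Step 1: encoding the adversary.* Fix $X\in\tilde{\mathcal A}$. Build a bipartite graph as follows.

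- The left side has $k_p$ copies of each paper, a node $e^-$ for each pair, and $\sum_ru_r-K$ dummies.
- The right side has $u_r$ copies of each reviewer and a node $e^+$ for each pair.
- Join $e^-$ to $e^+$, and join all dummies to all reviewer copies.
- For each allowed $e=(p,r)$, join $e^+$ to the copies of $p$, and $e^-$ to the copies of $r$.

Perfect matchings represent exactly the assignments, with $A_e=1$ when $e^+$ is matched to a paper copy.

Replace each edge at $e^+$ by parallel edges, one for each $D_e\in\{0\}\cup\{\pm\xi(1+\theta)^j:j\ge0\}$ that keeps $S^\circ_e+D_e$ in the box. A perfect matching now encodes a pair $(A,D)$.

Let $U(A,D)$ and $V(A,D)$ be the sums of the positive and negative parts of the numbers $(A_e-X_e)D_e$. Then $U$, $V$ and each $q_i(S^\circ+D)$ are sums of nonnegative edge weights. So is $\ell^\circ(A)$: put weight $S^\circ_e$ on the edges from $e^+$ to paper copies, and use the reduced costs of an optimal dual solution for maximum-weight perfect matching. Compute the list above, maximizing $U$ and minimizing the other criteria.

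*Step 2: a good minorant.* Let $A^\star$ attain $F(X)$, and let $S^\circ+D^\star\in\mathcal S$ attain $H=h^\circ(A^\star-X)$. Write $U^\star,V^\star$ for their values, so that $H=U^\star-V^\star\ge0$. Since $F(X)\ge\ell^\circ(X)$, we have $\ell^\circ(A^\star)\le H$.

Let $D^+$ keep only the entries of $D^\star$ that contribute to $U^\star$. Then $q_i(S^\circ+D^+)\le q_i(S^\circ)+q_i(S^\circ+D^\star)\le2$. By convexity, $S^\circ+\frac\nu2D^+\in\mathcal S$. Hence
$$V^\star\le U^\star\le2H/\nu.$$

Round $D^\star$ toward zero onto the grid. An entry of magnitude at least $\xi$ shrinks by a factor of at most $1+\theta$. By convexity this raises $q_{i,e}$ by at most $\theta q_{i,e}(S^\circ_e)$. The remaining entries raise $q_i$ by at most $\theta$ in total. After rounding we therefore have $q_i\le1+2\theta$, $U\ge(1-\theta)U^\star-nm\xi$ and $V\le V^\star$.

Consequently, some listed $(A,D)$ has $q_i(S^\circ+D)\le1+4\theta$ for all $i$, has $\ell^\circ(A)\le\ell^\circ(A^\star)+\theta H$, and satisfies
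$$\langle A-X,D\rangle\ge H-3\theta U^\star-nm\xi\ge(1-6\theta/\nu)H-nm\xi.$$
By convexity, $S=S^\circ+(1-4\theta/\nu)D$ lies in $\mathcal S$. Moreover,
$$\langle A-X,S\rangle\ge\ell^\circ(X)-\ell^\circ(A^\star)+(1-11\theta/\nu)H-nm\xi=F(X)-nm\xi.$$

Among the listed pairs whose $S$ lies in $\mathcal S$, take one maximizing $\langle A-X,S\rangle$. Then $a_X(Y)=\langle A-Y,S\rangle$ is at most $\mathrm{Reg}(Y)$. Corollary 10 with $G=\mathrm{Reg}$ gives $\tilde A$ with $F(\tilde A)\le\widetilde{\mathrm{OPT}}+2nm\xi$.

*Step 3: undoing the shrinkage.* Let $Y$ attain $\widetilde{\mathrm{OPT}}$, and put $Z=Y-\tilde A$. We have $\langle Z,S^\circ\rangle+(1-\eta)h^\circ(Z)\le F(\tilde A)$ and $-\langle Z,S^\circ\rangle\le\mathrm{Reg}(Y)$. Therefore $(1-\eta)h(Z)\le F(\tilde A)+\eta\,\widetilde{\mathrm{OPT}}$. By (2),
$$\mathrm{Reg}(\tilde A)\le\frac{2\,\widetilde{\mathrm{OPT}}+2nm\xi}{1-\eta}.$$

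*Step 4: an integral assignment.* The constraints $q_i\le1$ are strict at $S^\circ$. Lagrangian duality thus gives $h^\circ(Z)=\min_{t\in\mathbb R^g_{\ge0}}\Lambda(Z,t)$, where
$$\Lambda(Z,t)=\sum_it_i+\sum_e\ \max_{\underline S_e\le s\le\bar S_e}\Big\{Z_e(s-S^\circ_e)-\sum_it_iq_{i,e}(s)\Big\}.$$
Taking $s=S^\circ_e$ shows that $\Lambda(Z,t)\ge\nu\sum_it_i$. For $Z\in[-1,1]^{n\times m}$, a minimizer therefore has $\sum_it_i\le h^\circ(Z)/\nu\le nm/\nu$.

Raising $t$ raises $\Lambda$ by at most the increase in $\sum_it_i$. So rounding each $t_i$ up to the grid $\{\xi(1+\eta\nu)^j:j\ge0\}$ costs at most $\eta h^\circ(Z)+g\xi$.

For each of the polynomially many grid vectors $t$, minimize $\langle\tilde A-A,S^\circ\rangle+\Lambda(\tilde A-A,t)$ over $A\in\mathcal A$. The objective is separable in the binary entries of $A$, so this is a linear program. The objective is also an upper bound on $h(\tilde A-A)$. Let $\hat A$ be the best solution over all $t$.

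If $A^\circ$ attains $\mathrm{OPT}$, then $h(\tilde A-A^\circ)\le\mathrm{OPT}$ and $h^\circ(\tilde A-A^\circ)\le\mathrm{OPT}+\mathrm{Reg}(\tilde A)$. By (2),
$$\mathrm{Reg}(\hat A)\le\mathrm{Reg}(\tilde A)+h(\tilde A-\hat A)\le(1+\eta)\big(\mathrm{Reg}(\tilde A)+\mathrm{OPT}\big)+g\xi.$$
Running the algorithm with $\eta$ divided by a suitable constant gives both claims. ∎

### A.3 The Lower Bound

**Proof of Theorem 3.** Give paper $p$ exactly $k_p$ slots. Fill the $K$ slots with distinct, uniformly random reviewers, and call the resulting assignment $A^\dagger$. Any $s$ given pairs all lie in $A^\dagger$ with probability at most $(k/(m-K))^s$. Define
$$\mathcal S_0=\Big\{S\in[0,1]^{n\times m}:\ \sum_e(S_e-1/K)^+\le b\Big\},\qquad\mathcal S=\operatorname{conv}(\mathcal S_0\cup\{A^\dagger\}).$$
On $\mathcal S_0$, every assignment has total affinity at most $b+1$. At $S=A^\dagger$, the assignment $A^\dagger$ is optimal. Since $\ell_S(A^\dagger)$ is convex in $S$, we get $\mathrm{OPT}\le\mathrm{Reg}(A^\dagger)\le b+1$.

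Fix a polynomial-time exact oracle for $\mathcal S_0$. The oracle for $\mathcal S$ gives the same answer unless $A^\dagger$ is strictly better.

Fix a query $Z$. Let $T_j$ be the set of its $j$ largest positive entries, or all its positive entries if there are fewer than $j$. Let $S_Z\in\mathcal S_0$ equal $1$ on $T_b$, equal $1/K$ on the other positive entries, and vanish elsewhere.

Suppose $A^\dagger$ is strictly better than every point of $\mathcal S_0$. By summation by parts, for some $j$ the number $s$ of pairs of $A^\dagger$ in $T_j$ exceeds the sum of $S_Z$ over $T_j$. This forces $s\ge b+1$ and $|T_j|<sK$. So $T_{sK}$ contains at least $s$ pairs of $A^\dagger$. The probability of this is at most
$$\sum_{s>b}\binom{sK}{s}\Big(\frac k{m-K}\Big)^s\le\sum_{s>b}\beta^{-s}\le\beta^{-b}.$$

Now fix the algorithm's coins and run it on $\mathcal S_0$. Its queries and its output $X_0$ are independent of $A^\dagger$. With probability at least $3/4$, its run on $\mathcal S$ is identical. Its output $X$ on $\mathcal S$ thus satisfies
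$$\mathbb E\langle X,A^\dagger\rangle\le K/4+\mathbb E\langle X_0,A^\dagger\rangle\le K/4+Kk/m\le K/2.$$
Finally, $\ell_{A^\dagger}(X)=K-\langle X,A^\dagger\rangle$. Averaging over the coins and then fixing $A^\dagger$ proves the theorem. ∎

### A.4 Probes and Linear Programs

The weights in the next lemma are $\mathcal L_1$ Lewis weights, and the iteration is that of [5].

**Lemma 11 (Weighted Projection).** *Given a rational matrix $M$ of rank $\rho$ and a rational vector $z>0$, we can compute in polynomial time weights $\omega_j\ge0$, positive on the nonzero columns, and a square matrix $\Phi$ such that:*

1. *$M\Phi=M$, and $\Phi v=0$ whenever $Mv=0$;*
2. *$|\Phi_{ij}|\le z_i\omega_j$ for all $i,j$;*
3. *$\sum_jz_j\omega_j\le\rho+\frac12$.*

*Proof.* A zero column of $M$ gets weight zero, and a zero row and column in $\Phi$. Remove such columns, and remove dependent rows. We may assume $\rho\ge1$. With $M_j$ denoting column $j$, put
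$$G(\omega)=\sum_j\frac{z_j}{\omega_j}M_jM_j^{\mathsf T},\qquad T(\omega)_j=\big(M_j^{\mathsf T}G(\omega)^{-1}M_j\big)^{1/2}.$$
The map $T$ is monotone, and $T(c\omega)=\sqrt c\,T(\omega)$. It therefore contracts the metric $\max_j|\ln(\omega_j/\omega'_j)|$ by a factor $\frac12$.

Iterate $T$ from the all-ones vector, rounding with error at most $\xi$ in this metric. The distance between an iterate and its image obeys $r_{t+1}\le r_t/2+3\xi/2$, and $r_0$ is polynomially bounded. So in polynomial time we reach a rational $\omega^\circ$ with $\omega^\circ/c\le T(\omega^\circ)\le c\,\omega^\circ$, where $c=1+1/(16\rho)$.

Set $\omega=c^2\omega^\circ$, so that $\omega/c^2\le T(\omega)\le\omega$. The trace identity $\sum_jz_jT(\omega)_j^2/\omega_j=\rho$ gives $\sum_jz_j\omega_j\le c^4\rho\le\rho+\frac12$.

Finally, let $\Phi_{ij}=(z_i/\omega_i)\,M_i^{\mathsf T}G(\omega)^{-1}M_j$. Item 1 follows from the definition of $G$. By Cauchy–Schwarz, $|\Phi_{ij}|\le(z_i/\omega_i)T(\omega)_iT(\omega)_j\le z_i\omega_j$. ∎

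**Proof of Lemma 4.** Call row $i$ of $C$ *heavy* if $C_ix>\frac12$, and *light* otherwise. Let $I$ be the set of heavy rows, so that $|I|\le2\sum_{i\in I}C_ix$.

For $y\in\mathcal X$, let $z(y)=(y,\mathbf 1-C_Iy)$. Delete the coordinates that vanish at $x$. They vanish on all of $\mathcal X$, because $x$ is in the relative interior. Put $z=z(x)>0$.

Let $M$ be the matrix, on the remaining coordinates, of the system $By=f$, $C_Iy+s=\mathbf 1$. Then $\operatorname{rank}M\le\operatorname{rank}B+|I|$. A vector in $z+\ker M$ represents a point of $\mathcal X$ exactly when it is nonnegative and satisfies the light rows.

Apply Lemma 11, and put $\Omega=\sum_jz_j\omega_j$. Let $e_j$ be the $j$th unit vector, and take $C_{ij}=0$ when $j$ is a slack coordinate. Define
$$v_0=\Phi z-z,\quad\kappa_0=1+\Omega,\qquad v_j=e_j-\Phi e_j,\quad\kappa_j=\omega_j+2\sum_{i\notin I}C_{ij}\quad(j\ge1).$$
All these vectors lie in $\ker M$. Each $\kappa_j$ is positive: if $M_j=0$, then boundedness of $\mathcal X$ forces variable $j$ to appear in a light row.

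Let $y_j$ be the point represented by $z+v_j/\kappa_j$. We check that $y_j\in\mathcal X$.

For $j=0$, item 2 of Lemma 11 gives $|v_0|\le(1+\Omega)z$ entrywise. Hence $0\le z+v_0/\kappa_0\le2z$, and the light rows hold.

For $j\ge1$, item 2 gives $v_j\ge-\omega_jz\ge-\kappa_jz$, which proves nonnegativity. For a light row $i$,
$$C_iy_j\le C_ix+\frac{C_{ij}+\omega_jC_ix}{\kappa_j}\le\frac12+\frac{C_{ij}+\omega_j/2}{\kappa_j}\le1.$$

Now let $y\in\mathcal X$. Since $z(y)-z\in\ker M$, the matrix $\Phi$ annihilates it. Therefore
$$z(y)-z=\big(z(y)-\Phi z(y)\big)+(\Phi z-z)=v_0+\sum_{j\ge1}z_j(y)\,v_j.$$
This is the required identity, with $w_0=\kappa_0$ and $w_j(y)=\kappa_jz_j(y)$. Lastly,
$$\sum_jw_j(x)=1+2\Omega+2\sum_{i\notin I}C_ix\le2+2\operatorname{rank}B+2|I|+2\sum_{i\notin I}C_ix\le\alpha.\qquad∎$$

**Proof of Theorem 5.** Compute a rational point $x^\circ$ in the relative interior of $\mathcal X$. Let $Q=(1-\theta)\mathcal X+\theta x^\circ$. Choose $\theta>0$ so that $(\alpha+1)\theta$ times the $\mathcal L_1$ diameter of $\mathcal X$ is at most $\varepsilon/3$.

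For rational $x\in Q$, apply Lemma 4 and put $w=\sum_jw_j$. Every nonzero coordinate or slack of $x$ is at least $\theta$ times its value at $x^\circ$. Also $\kappa_0\le\alpha$ and $\kappa_jz_j\le\alpha$. So the coefficients of $w$ are bounded by $2^\sigma$, for a polynomially bounded $\sigma$ independent of $x$. We can therefore fix $\eta>0$ of polynomial length with $\eta w\le\varepsilon/3$ on $\mathcal X$.

Call the oracle on each direction $y_j-x$ with accuracy $\eta$, obtaining $S_j$. Let $S$ be the answer with the largest value $\langle y_j-x,S_j\rangle$, and let $\tau$ be the positive part of that value. Then $\ell_S(x)\ge\tau$, and $h(y_j-x)\le\tau+\eta$ for every $j$. Define the affine function
$$\psi_x(y)=\alpha\,\ell_S(y)-\tau\,w(y).$$
Since $w(x)\le\alpha$, we have $\psi_x(x)\ge0$. By sublinearity of $h$, every $y\in\mathcal X$ satisfies
$$h(y-x)\le\sum_jw_j(y)\,h(y_j-x)\le(\tau+\eta)\,w(y)\le\alpha\,\mathrm{Reg}(y)-\psi_x(y)+\varepsilon/3.$$

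Apply Lemma 9 with accuracy $\varepsilon/3$, and let $\bar x=\sum_t\lambda_tx_t$. For $y\in Q$,
$$h(y-\bar x)\le\sum_t\lambda_t\,h(y-x_t)\le\alpha\,\mathrm{Reg}(y)+2\varepsilon/3.$$
For $y\in\mathcal X$, apply this to $(1-\theta)y+\theta x^\circ$. Both $h$ and $\mathrm{Reg}$ are 1-Lipschitz in the $\mathcal L_1$ norm, so this costs at most $\varepsilon/3$. The final claim follows from (2). ∎

### A.5 The Main Theorem

**Proof of Lemma 6.** Every $A\in\mathcal A$ belongs to $\mathcal Y$. Hence
$$h(A-X)\le h(A-J/2)+h(J/2-X)\le h(A-J/2)+h(J/2-A)+\eta.$$
The two support values on the right sum to $\max_{S,S'\in\mathcal S}\langle A-J/2,S-S'\rangle$. This is at most $L/2$, since the entries of $A-J/2$ are $\pm\frac12$. ∎

**Proof of Lemma 7.** For a given $S$, an optimal dual solution of the assignment program gives numbers $a_e,b_e,c_r\ge0$ such that, on $\tilde{\mathcal A}$,
$$\ell_S(Y)=\sum_ea_eY_e+\sum_eb_e(1-Y_e)+\sum_rc_r\Big(u_r-\sum_pY_{p,r}\Big).\tag{4}$$
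Every term is nonnegative, and every term vanishes at an optimal assignment for $S$. So at most $K$ of the $b_e$, and at most $K$ of the $c_r$, are positive. At any integral assignment, at most $3K$ terms of (4) are nonzero.

Let $\xi=\eta/(3K+1)$, and fix a threshold $\tau>0$. We maintain extra integer bounds on entries and reviewer loads, starting with none, and repeat the following.

1. Find $A\in\mathcal A$ obeying the bounds, by a flow computation. If there is none, fail.
2. Call the oracle on $X-A$ with accuracy $\xi$, obtaining $S$. If $\langle X-A,S\rangle\le3K\tau$, accept $A$.
3. Otherwise $\ell_S(A)>3K\tau$, so some term of (4) exceeds $\tau$ at $A$. From now on, require that term to be at most $\tau$.

For integral assignments, the new requirement either fixes an entry or strictly raises an integer lower bound on a load. So there are $O(nm)$ rounds. Every assignment with regret at most $\tau$ meets all the requirements. The procedure therefore cannot fail when $\tau\ge\mathrm{OPT}$.

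Try $\tau=\xi(4/3)^j$ for $j=0,1,\dots$. Since $\mathrm{OPT}\le K$, only logarithmically many values are needed. The first success has $\tau\le\xi+\frac43\mathrm{OPT}$. The accepted assignment satisfies $h(X-A)\le3K\tau+\xi\le4K\,\mathrm{OPT}+\eta$. ∎

**Proof of Theorem 8.** The running time follows from Corollary 10, Theorem 5 and Lemma 7. By Lemma 6 and Theorem 5,
$$\mathrm{Reg}(X_1)\le L/2+\eta,\qquad\mathrm{Reg}(X_2)\le13K\,\widetilde{\mathrm{OPT}}+\eta.$$

Evaluate $F$ at a minimizer of $\mathrm{Reg}$ and at $X_1$. By (2),
$$F(\tilde A)\le\min\{2K\,\widetilde{\mathrm{OPT}},\ \mathrm{Reg}(X_1)\}+\eta.$$
Applying (2) with $X_2$ and then with $X_1$ gives
$$\mathrm{Reg}(\tilde A)\le\mathrm{Reg}(X_2)+F(\tilde A)\le15K\,\widetilde{\mathrm{OPT}}+2\eta,$$
$$\mathrm{Reg}(\tilde A)\le\mathrm{Reg}(X_1)+\frac{F(\tilde A)}{2K}\le\Big(\frac12+\frac1{4K}\Big)L+2\eta.$$
This proves $\mathrm{Reg}(\tilde A)\le\tilde R$. In particular, $\mathrm{Reg}(\tilde A)\le\frac34L+2\eta$.

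Since $A_1$ is optimal for $S^\circ$, we have $\ell_S(A_1)\le\|S-S^\circ\|_1\le L$ for all $S\in\mathcal S$. Thus $\Delta_1\le\mathrm{Reg}(A_1)\le L$. By Lemma 7, $\Delta_2\le h(\tilde A-A_2)\le4K\,\mathrm{OPT}+\eta$.

If $\Delta_1\le4\Delta_2$, the output $A_1$ has regret at most $L$. By (2), its regret is also at most
$$\mathrm{Reg}(\tilde A)+4\Delta_2+\eta\le31K\,\mathrm{OPT}+7\eta.$$
Otherwise $\Delta_2<L/4$. The output $A_2$ then has regret at most
$$\mathrm{Reg}(\tilde A)+\Delta_2+\eta\le\min\{L,\ 19K\,\mathrm{OPT}\}+4\eta.$$
In both cases $\mathrm{Reg}(\hat A)\le\hat R$.

Items 1 and 2 now follow from Proposition 1 and linearity of welfare. Item 3 is Markov's inequality applied to the nonnegative true regret of $A'$. ∎
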